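# The Repetition Threshold for the Signs of Linear Recurrence Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign description of a linear recurrence sequence is the infinite word over $\{-,0,+\}$ that lists the signs of its terms. Almagor, Karimov, Kelmendi, Ouaknine and Worrell proved that this word is almost periodic for simple rational recurrences. We ask how much repetition it is forced to contain: must it, for instance, contain a cube? We show that the least critical exponent of the sign description of a non-degenerate real linear recurrence sequence is exactly $7/3$. If degenerate sequences are admitted, the least value is exactly $2$. Both values are attained by simple integer sequences. The sequence attaining $7/3$ can be chosen so that, for a prescribed $A$ and all large $L$, equal blocks of $L$ signs lie more than $L^A$ apart. The only patterns with arbitrarily large instances in its signs are then the unavoidable ones. The results are unconditional, but the sequences have very large order.

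## 1 Introduction

Thue discovered that an infinite word can avoid squares $ww$ over three letters, and cubes $www$ over two. Finer statements use the *exponent* of a finite word, which is its length divided by its least period. The *critical exponent* of an infinite word is the supremum of the exponents of its factors, and the least critical exponent in a class of words is the *repetition threshold* of that class. For binary words the threshold is $2$, attained by the Thue–Morse word. For ternary words it is $7/4$ [8].

This paper determines the threshold for words produced by linear loops. The successive values of a variable in such a loop form a linear recurrence sequence (LRS) $\mathbf u$, and their signs form its *sign description* $\sigma=\langle\operatorname{sgn}u_n\rangle_{n\in\mathbb N}$. By the Skolem–Mahler–Lech theorem, the positions of the zeros are ultimately periodic. Almagor et al. [2] showed that when $\mathbf u$ is simple and rational, $\sigma$ is almost periodic, a property that it shares with the Thue–Morse word. Can $\sigma$ also avoid repetitions, as that word does?

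There is an apparent obstacle. The proof in [2] exhibits a suffix of $\sigma$ as the coding of a rotation of a torus, and close returns of a rotation produce repetitions. For $u_n=\cos(2\pi n\theta)$ with $\theta$ irrational, an integer $q\geq1$ with $q\theta$ within $1/(2Kq)$ of an integer yields a factor of exponent at least $K$. A finite critical exponent thus requires $\theta$ to be badly approximable. We know of no algebraic number $e^{2\pi \mathbf i\theta}$ for which this has been proved.

It turns out that the obstacle disappears in high dimension. Our main result is the following.

**Theorem 1.**
1. *Every suffix of the sign description of a non-degenerate real LRS has a factor of exponent at least $7/3$.*
2. *There is a simple non-degenerate integer LRS, with no zero term, whose sign description has no factor of exponent greater than $7/3$.*

In particular, the signs of an integer LRS can be cube-free. A degenerate sequence may have infinitely many zeros, and the third letter lowers the threshold.

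**Theorem 2.**
1. *Every suffix of the sign description of a real LRS contains a square.*
2. *There is a simple integer LRS whose sign description has no factor of exponent greater than $2$.*

Our third result concerns long factors. A *pattern* is a non-empty word over a set of variables, and an *instance* of it is obtained by substituting non-empty words for the variables. A pattern is *unavoidable* if every infinite word over a finite alphabet contains an instance, and *avoidable* otherwise. The *size* of an instance is the least length of a substituted word.

**Theorem 3.** *For every integer $A\ge2$, the sequence in Theorem 1(2) can be chosen so that its sign description $\sigma$ has the following properties.*
1. *For all large $L$, distinct occurrences of a factor of length $L$ start more than $L^A$ positions apart.*
2. *A pattern has instances of arbitrarily large size in $\sigma$ if and only if it is unavoidable.*

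No single LRS satisfies (1) for every $A$ (Remark 2.4). We have not tried to minimise the order of our sequences, and we leave open the least order of an LRS with cube-free signs.

**Related Work.** Earlier results on sign descriptions concern the densities of the letters [5, 13], almost periodicity and model checking [2, 19], and the relation to codings of toral rotations [6]. We are not aware of an earlier non-degenerate LRS whose sign description was known to have finite critical exponent.

For Sturmian words, Mignosi [15] showed that the critical exponent is finite exactly when the slope is badly approximable. Thresholds are known for other classes, such as $5/2$ for Rote words [16]. The value $7/3$ comes from Karhumäki and Shallit [12], who showed that the number of binary power-free words changes there from polynomial to exponential. We use their structure theorem, and the junction word of Section 4 is one of their code words. The same value arises for automatic sequences [1].

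Binary words in which equal blocks lie far apart were obtained by Beck [4] by a probabilistic argument. Unavoidable patterns were characterised by Bean, Ehrenfeucht and McNulty [3] and by Zimin [20]. Our arithmetic input, Lemma 3.2, is a classical kind of estimate for logarithms of numbers close to $1$ [7, 10, 17], and we claim no novelty for it.

**Organisation.** Section 2 contains the definitions, the lower bounds and a sketch of the construction. Section 3 supplies the angles of the rotation, and Section 4 a binary code. Section 5 combines them to prove Theorems 1(2) and 3(1). Section 6 treats degenerate sequences and patterns. Lemma 3.2 is proved in Appendix A.

## 2 Repetitions in sign descriptions

A real LRS of order $r$ satisfies $u_n=a_1u_{n-1}+\dots+a_ru_{n-r}$ with real coefficients and $a_r\ne0$. It is *simple* if the characteristic polynomial of its shortest recurrence has no repeated root. It is *non-degenerate* if no quotient of two distinct roots is a root of unity. The zero set of an LRS is ultimately periodic, and it is finite if the sequence is non-degenerate and not identically zero [9, Section 2.1].

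An *overlap* is a word of length $2p+1$ with period $p$. Let $\mu$ be the morphism $0\mapsto01$, $1\mapsto10$. Its fixed point $\mathbf t=t_0t_1\cdots=0110100110010110\cdots$ is the Thue–Morse word, and $t_n$ is the parity of the binary digit sum of $n$. This word contains no overlap, and each of its factors occurs with bounded gaps. We also use the existence of an infinite ternary square-free word; see [14] for these facts. When convenient we identify $0,1$ with $+,-$, and these with $\pm1$.

**Theorem 2.1** ([12, Theorem 6]). *A finite binary word with no factor of exponent at least $7/3$ can be written $x'\mu(y)x''$, where $|x'|,|x''|\le2$ and $y$ has no such factor either.*

For a one- or two-sided infinite word $x$, let $D_L(x)$ be the set of $q\in\mathbb Z$ such that some factor of length $L$ occurs at two positions $n$ and $n+q$. This set is symmetric and contains $0$.

**Definition 2.2.** The word $x$ is *$A$-separated* if for every $K$ there is $L_0$ such that, for all $L\ge L_0$, every non-zero sum of at most $K$ elements of $D_L(x)$ exceeds $L^A$ in absolute value.

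### 2.1 Repetitions that cannot be avoided

The next proposition implies Theorem 1(1), the zero sequence being a trivial case.

**Proposition 2.3.** *If a real LRS has finitely many zeros, then every suffix of its sign description has a factor of exponent at least $7/3$.*

*Proof.* Suppose not. After a shift, $\sigma$ has no zeros and no such factor. Apply Theorem 2.1 $k$ times to the prefix of length $X$. Apart from fewer than $2^{k+2}$ letters, this prefix is a concatenation of copies of $\mu^k(+)$ and $\mu^k(-)$. Hence, for $|z|=1$,
$$\Big|\frac1X\sum_{n<X}\sigma_nz^n\Big|\le 2^{-k}\prod_{j<k}|1-z^{2^j}|+\frac{2^{k+2}}X .$$
As in Gelfond's estimate [11], the maximum of $|1-z||1-z^2|$ on the unit circle is less than $4$. So the first term on the right tends to $0$ with $k$, and the left side tends to $0$ with $X$.

Now write $u_n=n^m\rho^n(v_n+o(1))$ with $\rho>0$, where $v_n=\sum_jc_jz_j^n$ is real, the $z_j$ are distinct and of modulus $1$, and the $c_j$ are non-zero. We have just shown that $\sigma_nv_n$ has mean $0$. Since $\sigma_nv_n=|v_n|+o(1)$, so does $|v_n|$. But $v_n$ is bounded and $v_n^2$ has mean $\sum_j|c_j|^2>0$, a contradiction. ∎

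*Proof of Theorem 2(1).* By Proposition 2.3 we may assume that there are infinitely many zeros. Suppose that a suffix is square-free. The blocks between its consecutive zeros are then alternating words of length $1$, $2$ or $3$. We show that a block $w$ and the length of the next block $w'$ determine $w'$. (This is familiar from encodings of ternary square-free words [18].)

Let $\alpha$ be the last letter of $w$, and $\beta$ the opposite sign.

- If either block has length $1$, or both have length $3$, then $w'$ begins with $\beta$. Otherwise we would see $0\alpha0\alpha$, $\alpha0\alpha0$ or $0\alpha\beta\alpha0\alpha\beta\alpha$.
- In the remaining cases $w'$ begins with $\alpha$. Otherwise we would see $0\beta\alpha0\beta\alpha$ or $\beta\alpha0\beta\alpha0$.

The lengths of the blocks are ultimately periodic, so the blocks are too. Thus the suffix contains a square after all. ∎

**Remark 2.4.** For an LRS of order $r$, a factor of length $L$ is the vector of signs of $L$ fixed linear forms at the point $(u_n,\dots,u_{n+r-1})$. There are at most $(2L+1)^r$ such vectors. So some factor of length $L$ recurs within distance $(2L+1)^r$.

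### 2.2 Proof sketch

The proof of Theorem 1(2) has three parts.

(**a**) We choose $d$ angles that admit no good simultaneous rational approximation. They are arctangents divided by $\pi$. We need no approximation measure involving $\pi$, because $\pi$ cancels once two approximations are compared.

(**b**) We build a binary code that maps square-free words to words with no exponent above $7/3$. Its words have two coprime lengths. This lets an irrational rotation lay them out, and so keeps the sequence non-degenerate.

(**c**) One angle cuts time into frames of these two lengths, and every frame receives a letter. The other angles exclude long squares in the sequence of letters, and a colouring excludes short ones. The encoded word is then the sign of a single trigonometric polynomial along the orbit.

## 3 Arctangents have no good simultaneous approximations

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi\mathbf ix}$. Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and $|c|$ the maximum norm of a vector $c$. Fix $d\ge4$ and a positive multiple $N$ of $((2d)!)^2$. For $1\le j\le d$ put
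$$\theta_j=\frac1\pi\arctan\frac jN\in\Big(0,\frac14\Big),\qquad \lambda_j=e(\theta_j)=\frac{N+j\mathbf i}{N-j\mathbf i}.$$
Implied constants in this section may depend on $d$ and $N$.

**Lemma 3.1.** *The numbers $\lambda_1,\dots,\lambda_d$ are multiplicatively independent. In particular, every $\theta_j$ is irrational.*

*Proof.* Let $0<|j|\le d$. The Gaussian integer $N/j+\mathbf i$ is not a unit and is coprime to $(2d)!$. A prime factor of it divides $N+j\mathbf i$. It divides no other $N+k\mathbf i$ with $|k|\le d$, since it would then divide $k-j$. Taking valuations at these primes proves the lemma. ∎

**Lemma 3.2.** *If $N$ is large enough in terms of $d$, then there is $\kappa>0$ such that, for $1\le s\le d$, every non-zero $c\in\mathbb Z^d$ with at most $s$ non-zero entries satisfies*
$$|c\cdot\theta|\ge\kappa|c|^{-s-1}.$$

The proof is in Appendix A. From now on $N$ is this large. Lemma 3.2 bounds $c\cdot\theta$ away from $0$ only. The next two lemmas extract information modulo $1$.

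**Lemma 3.3.** *If $S\subseteq\{1,\dots,d\}$ has $s\ge2$ elements and $m$ is a non-zero integer, then $\max_{j\in S}\|m\theta_j\|\gg|m|^{-3/(s-1)}$.*

*Proof.* Assume $m>0$. Let $p_j\in[0,m]$ be an integer nearest to $m\theta_j$, and let $H=\lceil(sm)^{1/(s-1)}\rceil$. On $\{0,\dots,H\}^S$ the form $\sum c_jp_j$ takes at most $sHm+1<(H+1)^s$ values. So it vanishes at some integer vector $c\ne0$ supported on $S$ with $|c|\le H$. Then
$$\kappa mH^{-s-1}\le m|c\cdot\theta|=\Big|\sum_{j\in S}c_j(m\theta_j-p_j)\Big|\le sH\max_{j\in S}\|m\theta_j\|,$$
and $mH^{-s-2}\gg m^{-3/(s-1)}$. ∎

The second lemma says that, with at most one exception, each coordinate can be moved anywhere while the first stays almost fixed. The exception may change with the time scale.

**Lemma 3.4.** *Let $T$ be a sufficiently large integer and $\delta=T^{-1/50}$. There is a set $S_T\subseteq\{2,\dots,d\}$ of size $d-2$ such that, for every $i\in S_T$ and $y\in\mathbb T$, some integer $n$ with $|n|<T$ satisfies*
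$$\|n\theta_1\|<\delta,\qquad\|n\theta_i-y\|<\delta.$$

*Proof.* Put $H=\delta^{-4}$. Call $i\ge2$ *resonant* if $\|c\cdot\theta\|<H^{-10}$ for some integer vector $c$ supported on $\{1,i\}$ with $c_i\ne0$ and $|c|\le H$. The integer $p$ nearest to $c\cdot\theta$ then satisfies $|p|\le H$. It is non-zero for large $T$, because $|c\cdot\theta|\ge\kappa H^{-3}$.

Suppose that $i\ne i'$ are both resonant, with data $c,p$ and $c',p'$. The vector $c''=p'c-pc'$ is supported on $\{1,i,i'\}$, and its $i$-th entry is non-zero. Also $|c''|\le2H^2$ and $|c''\cdot\theta|\le2H^{-9}$. Lemma 3.2 gives $|c''\cdot\theta|\ge\kappa(2H^2)^{-4}$, a contradiction for large $T$. We may therefore take $S_T$ to consist of non-resonant indices.

Let $\phi(x)=\delta^{-1}\max(0,1-\|x\|/\delta)$. Its Fourier coefficients are $\hat\phi(0)=1$ and $\hat\phi(k)=(\sin(\pi k\delta)/\pi k\delta)^2$ for $k\neq 0$. They are non-negative, their sum is $1/\delta$, and their sum over $|k|>H$ is $O(\delta^2)$. For $i\in S_T$ we have
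$$\frac1{T^2}\sum_{0\le n,n'<T}\phi\big((n-n')\theta_1\big)\,\phi\big((n-n')\theta_i-y\big)
=\sum_{k,l\in\mathbb Z}\hat\phi(k)\hat\phi(l)e(-ly)\Big|\frac1T\sum_{0\le n<T}e\big(n(k\theta_1+l\theta_i)\big)\Big|^2 .$$
The terms with $l=0$ are non-negative and contribute at least $1$. Of the others, those with $\max(|k|,|l|)>H$ contribute $O(\delta)$. By non-resonance, the rest contribute at most $\delta^{-2}(H^{10}/T)^2=\delta^{18}$ in absolute value. So for large $T$ the left side is positive, and some $n-n'$ is as required. ∎

## 4 A code with two coprime lengths

**Lemma 4.1.** *For every $k\geq 1$ there are coprime integers $8<a<b$ and distinct binary words $g(1),\dots,g(2k)$, half of length $a$ and half of length $b$, with the following properties.*
1. *In a two-sided concatenation of these code words, the marker $00100$ occurs exactly where its fourth letter is the first letter of a code word.*
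2. *If $z$ is a two-sided square-free word over $\{1,\dots,2k\}$, then $g(z)$ has no factor of exponent greater than $7/3$.*

*Proof.* We have $t_9\cdots t_{15}=0010110$. So for large $R$ there are distinct $s_1,\dots,s_{2k}\in[R,2R)$ with $t_{s_i-1}\cdots t_{s_i+5}=0010110$. Choose $\nu$ with $2^\nu>8R$. Let $E_i=3\cdot2^\nu$ for $i\le k$, and $E_i=5\cdot2^\nu$ for $i>k$. Define
$$w_i=t_{s_i}\cdots t_{s_i+E_i+4},\qquad g(i)=0\,\mu^2(w_i).$$
The lengths $a=12\cdot2^\nu+21$ and $b=20\cdot2^\nu+21$ are odd and differ by a power of two, so they are coprime.

Since $t_{E_i+s}=t_s$ for $s<2^\nu$, the word $w_i$ ends with $t_0\cdots t_{s_i+4}$. It begins and ends with $01011$, and $0w_i0$ is a factor of $\mathbf t$. For $i\ne j$, a common prefix or suffix of $w_i$ and $w_j$ of length $|s_i-s_j|+1$ would give an overlap in $\mathbf t$. Hence
$$\text{common prefixes and suffixes of }g(i)\text{ and }g(j)\text{ are shorter than }4R<a/2.\tag{1}$$

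At every junction between code words we see the same $21$ letters, namely $\mu^2(011)\,0\,\mu^2(01)$:
$$x_1\cdots x_{21}=011010011\;\underline{00100}\;1101001 .$$
The marker occupies positions $10$ to $14$, and the new code word starts at position $13$.

The segment from position $12$ of one junction to position $13$ of the next is $10\,\mu^2(w_i)\,0$. This is a factor of $\mu^2(0w_i0)$, and so of $\mathbf t$. A factor that lies in no such segment contains positions $11$ to $14$ of some junction.

The marker is not a factor of $\mathbf t$: it is not a prefix, and extending it on both sides creates $000$ or $1001001$. So an occurrence of it covers positions $11$ to $14$ of a junction. As $x_{11}\cdots x_{15}=01001$, property 1 follows.

For property 2, suppose that $x=g(z)$ has a factor $f$ with period $p$ and $|f|>7p/3$.

*Case 1: $f$ contains no marker.* Since $f$ contains an overlap, it lies in no segment. It therefore starts at position $11$ of a junction, and deleting its first letter leaves a factor of $\mathbf t$. Thus $|f|\le2p+1$, which forces $p\le2$. But then $f$ begins with $010$ if $p=1$, and with $01001$ if $p=2$. Neither has the required period.

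*Case 2: $f$ contains a marker and $p\le8$.* The marker does not have period $1$ or $2$, so $p\ge3$. Number positions as in the junction, and let $f$ occupy $[l,r]$ with $l\le10$ and $r\ge14$. Then $x_i=x_{i+p}$ on the interval $[l,r-p]$, which has more than $4p/3$ elements. However, $x_i\ne x_{i+p}$ at both of the following indices.

| $p$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $i_1$ | 8 | 9 | 9 | 8 | 3 | 5 |
| $i_2$ | 13 | 11 | 10 | 10 | 11 | 10 |

In each column $i_1\le14-p\le r-p$ and $i_2\ge10\ge l$. So $[l,r-p]$ lies strictly between $i_1$ and $i_2$. This is impossible, because $i_2-i_1-1\le4p/3$.

*Case 3: $f$ contains a marker and $p\ge9$.* Now $|f|\ge2p+4$, so $f$ contains two markers at distance $p$. Say that they start the code words of $z_0$ and $z_m$, so that $|g(z_0\cdots z_{m-1})|=p$.

Take $l,r\ge0$ maximal such that $z_i=z_{i+m}$ for $-l\le i<r$. As $z$ is square-free, $l+r<m$. The letters $z_{-l},\dots,z_{r-1}$ therefore match distinct terms of $z_0,\dots,z_{m-1}$ and omit at least one. Their code words have total length at most $p-a$. By (1), the run of positions with $x_i=x_{i+p}$ through the start of $g(z_0)$ is shorter than $(p-a)+a=p$. Hence $|f|<2p$, a contradiction. ∎

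## 5 A non-degenerate LRS with critical exponent 7/3

We prove the following statement, which contains Theorems 1(2) and 3(1).

**Theorem 5.1.** *For every integer $A\ge2$ there is a simple non-degenerate integer LRS, with no zero term, whose sign description is $A$-separated and has no factor of exponent greater than $7/3$.*

Put $d=150A+154$ and take the angles of Section 3. Apply Lemma 4.1 with $k=d+4$. We name $4$ of the code words of length $b$ by the letters $(b,1),\dots,(b,4)$. We name those of length $a$ by $(a,1),\dots,(a,4)$ and $\star_1,\dots,\star_d$.

Let $\Gamma=\{x\in\mathbb T:e(x)\in\mathbb Q(\mathbf i)\}$. This is a dense subgroup that contains every $\theta_j$. All arcs below have the form $[x,x')$ with endpoints in $\Gamma$.

### 5.1 Frames

Choose integers $p,p'$ with $ap'-bp=1$. Choose a real $\omega\in(p/a,p'/b)$ that is congruent modulo $1$ to a positive multiple of $\theta_1$. The numbers $\varepsilon=a\omega-p$ and $\varepsilon'=p'-b\omega$ are positive, and $b\varepsilon+a\varepsilon'=1$. Put
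$$I_a=[-\varepsilon',0),\qquad I_b=[0,\varepsilon),\qquad I=I_a\cup I_b .$$

The arcs $I_a+r\omega$ for $0\le r<a$ and $I_b+r\omega$ for $0\le r<b$ partition $\mathbb T$. Indeed, $I_a+a\omega=[\varepsilon-\varepsilon',\varepsilon)$ and $I_b+b\omega=[-\varepsilon',\varepsilon-\varepsilon')$ partition $I$. So the union of the arcs is invariant under an irrational rotation, and is therefore all of $\mathbb T$. Their lengths sum to $1$, so they are disjoint.

The times $n$ with $n\omega\in I$ thus cut $\mathbb Z$ into intervals, which we call *frames*. The frame starting at $n$ has length $a$ if $n\omega\in I_a$, and length $b$ if $n\omega\in I_b$.

Fix an arc $J\subseteq I_a$ shorter than $\varepsilon$. The frame starting at $n$ is *special* if $n\omega\in J$, and *ordinary* otherwise. Two consecutive frames are never both special, since $J+\varepsilon$ is disjoint from $J$.

### 5.2 Excluding long repetitions

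Choose disjoint arcs $J_2,\dots,J_d\subseteq J$, and a point $c_j\in\Gamma$ in the interior of each $J_j$. Let
$$f_j(x)=M\big(1-\cos2\pi(x-c_j)\big),$$
where the integer $M$ is so large that $f_j>1$ outside $J_j$. For $n\in\mathbb Z$ put
$$G_j(n)=f_j(n\omega)-\cos2\pi n\theta_j .$$
If $G_j(n)<0$, then $n\omega\in J_j$. So at most one $G_j(n)$ is negative, and only when a special frame starts at $n$. Let $\chi_n$ be the index $j$ with $G_j(n)<0$, or $1$ if there is none.

**Lemma 5.2.** *The two-sided word $\chi$ is $(A+1)$-separated.*

*Proof.* Let $L$ be large, $T=\lfloor L/3\rfloor$ and $\delta=T^{-1/50}$. We first show that
$$\|2q\theta_i\|=O(\delta)\qquad\text{for all }q\in D_L(\chi)\text{ and }i\in S_T,\tag{2}$$
with a constant independent of $L$, $q$ and $i$.

There is an interval of $L$ integers $n$ on which $\chi_n=\chi_{n+q}$. The rotation by $\omega$ visits every arc with bounded gaps. So this interval contains some $n_0$, at distance at least $T$ from the integers outside it, with $\tau:=f_i(n_0\omega)\in[0,1/2]$. Put $\tau'=f_i((n_0+q)\omega)$ and $v=q\theta_i$.

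Let $y\in\mathbb T$. Lemma 3.4 gives $n$ in the interval with $\|(n-n_0)\omega\|=O(\delta)$ and $\|n\theta_i-y\|<\delta$. For this $n$,
$$G_i(n)=\tau-\cos2\pi y+O(\delta),\qquad G_i(n+q)=\tau'-\cos2\pi(y+v)+O(\delta).$$
These two numbers are both negative or both non-negative.

Let $y_0\in[1/6,1/4]$ satisfy $\cos2\pi y_0=\tau$. The derivative of $\cos 2\pi y$ at $y_0$ is bounded away from zero. By taking $y$ within $O(\delta)$ of $y_0$, on one side or the other, we can therefore give $G_i(n)$ either sign. It follows that $\cos2\pi(v+y_0)=\tau'+O(\delta)$. The same argument at $-y_0$ gives $\cos2\pi(v-y_0)=\tau'+O(\delta)$. Subtracting,
$$\sin(2\pi v)\sin(2\pi y_0)=O(\delta),$$
which proves (2).

Now let $m\ne0$ be a sum of at most $K$ elements of $D_L(\chi)$. The set $S_T$ depends only on $L$, so $\|2m\theta_i\|=O(K\delta)$ for every $i\in S_T$. Lemma 3.3, with $s=d-2$, yields $|m|\gg_KL^{(d-3)/150}$. Since $(d-3)/150>A+1$, the lemma follows. ∎

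### 5.3 Excluding short repetitions

By Lemma 5.2 there is $Q$ such that $q\notin D_q(\chi)$ for all $q>Q$. Choose an arc $J'\subseteq I_b$ so short that distinct times $n$ with $n\omega\in J'$ are more than $Q$ apart. Fix an infinite square-free word over $\{1,2,3\}$.

We colour the ordinary frames. A frame starting at $n$ with $n\omega\in J'$ has colour $4$. The ordinary frames that follow it, up to the next frame of colour $4$, are coloured by the successive letters of the fixed square-free word, starting from its first letter.

Give each ordinary frame the letter (length, colour), and give the special frame starting at $n$ the letter $\star_{\chi_n}$. Let $z$ be the resulting two-sided word.

**Lemma 5.3.** *The word $z$ is square-free.*

*Proof.* Suppose that $z$ has a square whose halves each span $q$ units of time. The letters of the frames determine $\chi$ on those frames, so $q\in D_q(\chi)$ and hence $q\le Q$. The square contains no frame of colour $4$, since it would then contain two of them at distance $q$.

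Now erase the special frames. The remaining colours form a square in the fixed ternary word, so there are none. The square thus consists of special frames only, but these are never consecutive. ∎

### 5.4 The proof of Theorem 5.1

Fill each frame with the code word of its letter, and call the result $x\in\{+,-\}^{\mathbb Z}$. By Lemmas 4.1(2) and 5.3, it has no factor of exponent greater than $7/3$.

By Lemma 4.1(1), two equal factors of $x$ are cut into the same code words between their first and last markers. Hence $D_L(x)\subseteq D_{L-3b}(\chi)$ for large $L$. By Lemma 5.2, $x$ is $A$-separated.

It remains to realise a suffix of $x$ as a sign description. Let $x^\circ$ be obtained from $x$ by filling every special frame with $g(\star_1)$. Visits to $J'$ have bounded gaps. So $x^\circ_n$ is determined by which of $I_a,I_b,J,J'$ contain $(n-r)\omega$, for $r$ in a fixed finite range. Thus $x^\circ_n=\psi(n\omega)$ for a right-continuous step function $\psi:\mathbb T\to\{+,-\}$ whose jumps lie in $\Gamma$.

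The number of jumps is even. Pair them up, and join each pair by a line in the plane of the unit circle. Each line has a rational equation, which changes sign on the circle at just those two points. Up to sign, the product of these equations is a rational polynomial $F(y)$ in $\cos2\pi y$ and $\sin2\pi y$ with $\operatorname{sgn}F(y)=\psi(y)$ whenever $F(y)\ne0$.

Let $B_j\subseteq\{0,\dots,a-1\}$ be the set of offsets at which $g(\star_j)$ and $g(\star_1)$ differ, and define
$$v_n=F(n\omega)\prod_{j=2}^d\ \prod_{r\in B_j}G_j(n-r).$$
A factor $G_j(n-r)$ is negative exactly when $n$ lies at offset $r$ in a frame with letter $\star_j$. So one of these factors is negative if $x_n\ne x_n^\circ$, and none is otherwise. Consequently $\operatorname{sgn}v_n=x_n$ whenever $v_n\ne0$.

Each $v_n$ is rational. As a function of $n$, it is a product of non-zero Laurent polynomials in $\lambda_1^n,\dots,\lambda_d^n$ with coefficients in $\mathbb Q(\mathbf i)$. By Lemma 3.1, no quotient of two distinct monomials in the $\lambda_j$ is a root of unity. So $\langle v_n\rangle$ is a simple non-degenerate LRS that is not identically zero, and it has finitely many zeros.

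Choose $n_1$ beyond the last zero. For a suitable positive integer $C$, the sequence $u_n=C^{n+1}v_{n+n_1}$ consists of integers. It has all the required properties. ∎

## 6 Extensions

In this section $\mathbf u$ is a sequence given by Theorem 5.1, and $\sigma$ is its sign description.

### 6.1 Degenerate sequences

*Proof of Theorem 2(2).* Choose $L_0\geq 1$ such that $D_L(\sigma)$ does not meet $[1,L]$ for any $L\ge L_0$. Choose factors $w_0,\dots,w_{2L_0-1}$ of $\mathbf t$, written over $\{+,-\}$, of pairwise distinct lengths. We require $w_j$ to begin and end with $++$ for even $j$, and with $+-$ for odd $j$. Define the concatenation
$$y=\prod_{n\ge0}\ \prod_{j=0}^{2L_0-1}0\,(\sigma_{n+j}w_j),$$
where each *block* $\sigma_{n+j}w_j$ is $w_j$ or its negation. Call the inner product *round* $n$, and let $M$ be its length.

The word $y$ is the sign description of an interleaving of $M$ sequences, each of them zero or $\pm\langle u_{n+j}\rangle_n$. If $\mathbf u$ has characteristic polynomial $h(X)$, then the interleaving satisfies the recurrence given by $h(X^M)$. It is therefore a simple integer LRS.

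Suppose that $y$ contains an overlap $f$ of period $p$, and count the zeros among the first $p$ letters of $f$.

*No zeros.* Then $f$ lies inside a block, but blocks contain no overlap.

*One zero.* Then $f=f'0w0f''$, where $w$ is a block of length $p-1\ge2$ and $|f'|+|f''|=p\geq 3$. One of $f',f''$ has length at least $2$. So $w$ shares its last two letters with the previous block, or its first two with the next block. This contradicts the choice of the $w_j$.

*At least two zeros.* Then $f$ contains two blocks of equal length at distance $p$, so $p=qM$ for some $q\geq 1$. We have $y_i=y_{i+qM}$ on an interval of $qM$ positions, which starts in some round $n$. For each $j$, this interval contains the first letter of block $j$ in rounds $n,\dots,n+q-1$, or else in rounds $n+1,\dots,n+q$. One of these alternatives holds for at least $L_0$ consecutive values of $j$. Hence $\sigma_m=\sigma_{m+q}$ for $L=q+L_0-1$ consecutive values of $m$. Since $L\ge\max(q,L_0)$, this contradicts the choice of $L_0$. ∎

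### 6.2 Patterns

The Zimin words are $Z_1=X_1$ and $Z_{m+1}=Z_mX_{m+1}Z_m$. They are unavoidable [20], and hence so is every pattern that has an instance in one of them. Up to renaming letters, they are the prefixes of length $2^m-1$ of the sequence $v_2(1)v_2(2)v_2(3)\cdots$ of $2$-adic valuations.

**Proposition 6.1.** *For every avoidable pattern $P$ there is $K$ with the following property. If an infinite word $x$ contains an instance of $P$ of size at least $L_0$, then for some $L\ge L_0$ a sum of at most $K$ elements of $D_L(x)$ lies in $[1,KL]$.*

*Proof.* Let $V$ be the set of the $k$ variables of $P$, viewed as the standard basis of $\mathbb Z^V$. To each position of $P$ attach the sum of the variables before it. Let $\Xi(X)$ be the set of differences between the vectors attached to two occurrences of $X$.

Call an ordered partition $V_1,\dots,V_r$ of $V$ *good* if for every $i$ there is an integer linear form $\ell_i$ that

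- is positive on $V_i$,
- vanishes on $V_1\cup\dots\cup V_{i-1}$, and
- vanishes on $\Xi(X)$ for all $X\in V_i\cup\dots\cup V_r$.

*No partition is good.* Given a good one, put $\ell=\sum_iM_i\ell_i$. Here $M_1<\dots<M_{r+1}$ are powers of two, growing so fast that $0<\ell(X)<M_{i+1}/k$ for all $i$ and $X\in V_i$. For $X\in V_i$ and $\xi\in\Xi(X)$, the integer $\ell(\xi)$ is divisible by $M_{i+1}$.

Lay out $P$ along the positive integers from a starting point $n$, giving each occurrence of $X$ an interval of length $\ell(X)$. The first interval of $X\in V_i$ contains a multiple of $M_{i+1}$ for less than a fraction $1/k$ of the residues of $n$ modulo $M_{r+1}$. So for some $n$ this happens for no variable. The other intervals of $X$ are translates of the first by multiples of $M_{i+1}$, and so carry the same $2$-adic valuations. This gives an instance of $P$ in a Zimin word, contrary to avoidability.

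*Choice of $K$.* Every ordered partition therefore has an index $i$ for which no $\ell_i$ exists. By Gordan's theorem of the alternative, there is then an integer relation
$$\sum_{X\in V_i}\alpha_XX+\sum_{Y\in V_1\cup\dots\cup V_{i-1}}\beta_YY=\sum_\xi\gamma_\xi\,\xi .\tag{3}$$
Here the $\alpha_X$ are non-negative and not all zero, and $\xi$ ranges over the sets $\Xi(X)$ with $X\in V_i\cup\dots\cup V_r$. Fix one such relation for each of the finitely many partitions. Let $B\ge2$ be an integer that bounds the sum of the absolute values of the coefficients in each, and put $K=B^k$.

*Conclusion.* Given an instance in $x$, let $\ell(X)$ now be the length of the word substituted for $X$, and extend $\ell$ linearly. Sort the variables by increasing length, and cut the list wherever the ratio of consecutive lengths exceeds $B$. Take the relation (3) for the resulting partition, and let $L\ge L_0$ be the least length in $V_i$.

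Lengths in $V_i$ are at most $B^{k-1}L$, and lengths in earlier classes are less than $L/B$. So $\ell$ maps the left side of (3) into $[1,KL]$. On the right, each $\ell(\xi)$ is the signed distance between two occurrences of a word of length at least $L$, and so lies in $D_L(x)$. ∎

*Proof of Theorem 3(2).* The word $\sigma$ is $A$-separated with $A\ge2$, and $L^A\ge KL$ for large $L$. By Proposition 6.1, the instances in $\sigma$ of any avoidable pattern have bounded size. Conversely, read $\sigma$ in consecutive blocks of $L$ letters. An unavoidable pattern has an instance in this word over a finite alphabet, and hence an instance of size at least $L$ in $\sigma$. ∎

If we observe several variables of the loop, even the small instances disappear.

**Corollary 6.2.** *For every avoidable pattern $P$ there is $R$ such that the word $\tilde\sigma_n=(\operatorname{sgn}u_n,\dots,\operatorname{sgn}u_{n+R-1})$ contains no instance of $P$.*

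*Proof.* Take $K$ from Proposition 6.1. We have $D_L(\tilde\sigma)=D_{L+R-1}(\sigma)$. If $R$ is large, then for every $L\ge1$ each positive sum of at most $K$ elements of this set exceeds $(L+R-1)^2\ge KL$. Apply the proposition with $L_0=1$. ∎

## A Padé approximation of arctangents

We prove Lemma 3.2 by the classical method of simultaneous Padé approximation. Let $S\subseteq\{1,\dots,d\}$ have $s$ elements and contain the support of $c$, and put $H=|c|$. In this appendix $C_0,C\ge2$ depend only on $d$.

*Orthogonal polynomials.* For a real polynomial $P(y)$ put $I_j(P)=\int_0^jP(x^2)\,dx$. Let $\mathcal V_n$ be the space of $P$ with $I_j(y^rP)=0$ for all $j\in S$ and $0\le r<n$.

A non-zero $P\in\mathcal V_n$ has degree at least $sn$. Indeed, on each of the $s$ intervals between consecutive elements of $\{0\}\cup S$, the function $P(x^2)$ is orthogonal to all polynomials in $x^2$ of degree less than $n$. It therefore changes sign there at least $n$ times.

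Let $n\geq 0$, $m=n+1$ and $W(y)=\prod_{j\in S}(y-j^2)$. For $0\le k\le s$ define
$$P_k(y)=\frac{4^n}{n!}\,y^{1/2}\frac{d^n}{dy^n}\Big(y^{n+k-1/2}W(y)^n\Big).$$
This is obtained from $y^kW^n$ by multiplying the coefficient of each $y^l$ by $4^n\binom{n+l-1/2}{n}$. That multiplier is the coefficient of $X^n$ in $(1-4X)^{-l-1/2}$, so it is a positive integer, and it is at most $4^n2^{n+l}$.

Thus $P_k$ has degree $sn+k\le sm$, and its coefficients are integers whose absolute values sum to at most $C_0^m$. Substituting $y=x^2$ and integrating by parts $n$ times shows that $P_k\in\mathcal V_n$.

*Non-vanishing.* Put $z=-N^2$ and
$$Q_j(P)=I_j\Big(\frac{P(y)-P(z)}{y-z}\Big).$$
We claim that $P\mapsto(P(z),(Q_j(P))_{j\in S})$ is injective on the span of $P_0,\dots,P_s$. An element of the kernel has the form $P=(y-z)\tilde P$, with $I_j(\tilde P)=0$ and $I_j(y^r(y-z)\tilde P)=0$ for $j\in S$ and $r<n$. So $\tilde P\in\mathcal V_{n+1}$. As $\deg\tilde P<s(n+1)$, we get $\tilde P=0$.

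The map is therefore onto $\mathbb R^{s+1}$, and some $P=P_k$ has $\sum_jc_jQ_j(P)\ne0$. The denominator of this rational number divides $\operatorname{lcm}(1,\dots,2sm)$, which is at most $C_0^m$ after enlarging $C_0$.

*The estimate.* The expression $(1-(y/z)^n)/(y-z)$ is a polynomial in $y$ of degree less than $n$. Since $P\in\mathcal V_n$, it follows that
$$Q_j(P)=\int_0^j\Big(\frac{x^2}z\Big)^n\frac{P(x^2)}{x^2+N^2}\,dx-\frac{\pi P(z)}N\,\theta_j .$$
The integral is at most $C_0^md^{2(d+1)m}N^{-2m}$ in absolute value, and $|P(z)|\le C_0^mN^{2sm}$. Multiply by $c_j$, sum over $j$ and clear the denominator. For a suitable $C$ and every $m\geq 1$, this gives
$$1\le H\,(C/N^2)^m+(CN^{2s})^m\,|c\cdot\theta| .$$

Suppose that $N^2\ge C^{d+2}$, and put $B=N^2/C$. Then $CN^{2s}=C^{s+1}B^s\le B^{s+1}$. Take the least $m\ge1$ with $B^m\ge2H$, so that $B^m\le2BH$. We obtain
$$|c\cdot\theta|\ge\tfrac12(2BH)^{-s-1},$$
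and the lemma holds with $\kappa=\tfrac12(2B)^{-d-1}$. ∎
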